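# Testing for unit roots hidden in many time series: detection boundaries and the power envelope under a nonparametric null

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether a $p$-variate time series of length $n$ with unknown mean is $I(0)$, against the alternative that it also contains a random walk with innovation covariance $\Omega$. Suppose the $I(0)$ part is a linear process with independent innovations, bounded fourth moments, uniformly summable coefficients and long-run covariance $\Lambda\ne0$. Sample splitting then gives a test with asymptotically exact size for $p$ fixed or growing at any speed, and with asymptotic power one if $n^2\|\Omega\|_F/\|\Lambda\|_F\to\infty$.

For $p\to\infty$ and bounded spectral densities, we find the detection boundary under three meanings of $I(0)$. It is $n^2\operatorname{tr}\Omega\asymp p$ for weakly stationary processes with summable autocovariances, $n^2\|\Omega\|_F\asymp p^{1/2}$ for linear processes, and $n^2\operatorname{tr}\Omega\asymp p^{1/2}$ for linear processes whose coefficients decay fast enough. Under the linear null, a trend with unit innovation variance is consistently detectable if and only if $p=o(n^4)$, whereas every test based on the sample covariance matrix fails once $p/n^2\to\infty$. On the boundary for the linear null, with $o(p)$ trends, we determine the exact maximin power and give feasible point-optimal tests that come arbitrarily close to it.

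## 1 Introduction

Whether a series fluctuates around a fixed level or wanders away from it is among the first questions asked of economic and financial data. Such data now arrive as hundreds or thousands of series, and the question becomes whether any linear combination of them has a unit root. A common trend may be too weak to show in any one series and still be visible in the panel. We review the work that leads to this problem.

Kwiatkowski et al. (1992) took stationarity as the null hypothesis, so that a rejection is evidence for a unit root. Chang, Cheng & Yao (2022) proposed a nonparametric test of this null for a scalar series. It rests on two ideas. Sample autocovariances diverge under a unit root, and their unknown level under the null can be removed by comparing the two halves of the sample. The divergence supplies the power and the splitting supplies the critical value. Some restriction on the null is unavoidable, since stationary processes can imitate integrated ones (Faust, 1996; Müller, 2008).

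For several series, Nyblom & Harvey (2000) treated fixed $p$, and Hadri (2000) pooled statistics over independent series. Zhang, Robinson & Yao (2019) used sample autocovariance matrices to identify cointegration when $p=o(n^{1/2})$, and Gao & Tsay (2021) allowed $p$ to grow as fast as $n$ in a factor model. Bai (2004) and Barigozzi & Trapani (2018) counted trends in large panels from sample second moments. Their main results concern pervasive trends, whose variance is of order $p$. Power envelopes are known for unit-root nulls (Elliott et al., 1996; Moon et al., 2007) and for spiked covariance matrices of independent data (Onatski et al., 2013). These results leave open how weak a trend can be detected when the serial dependence under the null is unspecified.

The difficulty is one of bias. A statistic pooled over $p$ series fluctuates on the scale $p^{1/2}$, while its null mean is of order $p$ and depends on the unknown autocovariances. We show that sample splitting removes this mean exactly. It also removes the mean contribution of the trend, because a random walk has stationary increments. What remains is the failure of the *realized* path of the walk to look the same in different parts of the sample.

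Our main result is that, for linear processes with uniformly summable coefficients, this remainder carries all the information available to a maximin test. It determines the detection boundary and, for $o(p)$ trends, the exact maximin power. The boundary involves the Frobenius norm of $\Omega$ in place of its trace. We also show that a divergence test is rate-optimal when only weak stationarity with summable autocovariances is assumed, and that pooling is rate-optimal under fast decay. The three boundaries are of the same order for fixed $p$ and separate as $p$ grows. We treat $I(1)$ alternatives without drift, and all results are asymptotic.

Several tools are borrowed. The $p^{1/2}$ scale for squared norms is classical (Bai & Saranadasa, 1996; Ingster & Suslina, 2003). Wang & Shao (2020) reduced the bias from serial dependence by omitting nearby pairs of observations, as we do under fast decay. We use a fixed number of low-frequency averages, as in Müller & Watson (2008), and calibrate by subseries (Carlstein, 1986; Politis & Romano, 1994).

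## 2 Main results

### 2.1 A power-one test in any dimension

Write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|C\|_4=\|CC^\top\|_F^{1/2}$ for the Schatten 4-norm. We observe
$$
Y_t=\mu+X_t+B\sum_{u=1}^t\epsilon_u\qquad(t=1,\dots,n). \tag{1}
$$
Here $\mu\in\mathbb R^p$ is unknown, and $\{X_t\}$ is centred and weakly stationary with autocovariance matrices $\Gamma(k)$. The vectors $\epsilon_t$ are independent and identically distributed. Their coordinates are independent, with mean zero, variance one and fourth moments at most a constant $\kappa\ge3$.

Let $\Omega=BB^\top$ have eigenvalues $\omega_1\ge\omega_2\ge\cdots$. Its rank is the number of trends. We test
$$
H_0:\Omega=0\qquad\text{versus}\qquad H_1:\Omega\ne0 .
$$
Everything except $\kappa$ may depend on $n$, and limits are taken as $n\to\infty$. A test has *level* $\phi\in(0,1)$ on a class if the upper limit of its rejection probability is at most $\phi$ along every sequence of null models in the class, with arbitrary means.

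**Condition 1.** $X_t=\sum_{j\ge0}\Psi_j\epsilon_{t-j}$ with $\Psi=\sum_j\Psi_j\neq0$, and
$$
\sup_n\sum_{j\ge0}\frac{\|\Psi_j\|_4}{\|\Psi\|_4}<\infty,\qquad \lim_{\ell\to\infty}\sup_n\sum_{j>\ell}\frac{\|\Psi_j\|_4}{\|\Psi\|_4}=0 .
$$

The long-run covariance of $X_t$ is $\Lambda=\Psi\Psi^\top$. Condition 1 imposes no rate of decay. It allows any $\Lambda\ne0$, including those generated by strong stationary factors, and $X_t$ may be correlated with the walk. Put
$$
\rho_n=n^2\|\Omega\|_F/\|\Lambda\|_F .
$$

Fix $K\ge4$. A *window* consists of $K$ consecutive cells of $m$ time points each. Define
$$
Z_i=m^{-1/2}\sum_{t\in\text{cell }i}Y_t,\qquad G=(Z_i^\top Z_j)_{i,j\le K}.
$$
The simplest split statistic is
$$
T_n=\|Z_4-Z_3\|^2-\|Z_2-Z_1\|^2 .
$$
To collect all statistics of this kind, let $\mathcal A_K$ be the space of symmetric $K\times K$ matrices that sum to zero along every row and along every diagonal $\{j-i=k\}$. Let $d$ be its dimension, and let $Q=\Pi_KG$ be the orthogonal projection of $G$ onto it. Then $T_n=\langle A,Q\rangle$ for a fixed $A\in\mathcal A_K$.

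**Proposition 1.** *If $E\|Y_t-Y_u\|^2$ depends only on $|t-u|$, then $E(Q)=0$.*

We compute $Q$ from the first $Km$ observations, with $m=\lfloor n/K\rfloor$. We compute $Q_1,\dots,Q_J$ in the same way from $J=\lfloor m/m'\rfloor$ disjoint windows with cell length $m'=\lfloor m^{1/2}\rfloor$. Put
$$
\hat\sigma^2=\frac1{2dJ}\sum_{b=1}^J\|Q_b\|_F^2 .
$$
Let $h:\mathcal A_K\to\mathbb R$ be real analytic with $h(x)\to\infty$ as $\|x\|_F\to\infty$, for example $h(x)=\|x\|_F^2$. We reject $H_0$ if $\hat\sigma=0$ or
$$
\frac1J\sum_{b=1}^J I\{h(Q_b/\hat\sigma)\ge h(Q/\hat\sigma)\}\le\phi . \tag{2}
$$

**Theorem 1.** *Let $p=p_n$ be arbitrary.*

(i) *Under $H_0$ and Condition 1, the rejection probability of test (2) tends to $\phi$.*

(ii) *Under Condition 1, it tends to one if $\rho_n\to\infty$. More generally, it tends to one whenever $X_t=\sum_{j\ge0}\Psi_j\epsilon_{t-j}$, $\Omega\ne0$ and $(\sum_j\|\Psi_j\|_4)^2=o(n^2\|\Omega\|_F)$.*

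(iii) *Let $\Lambda\ne0$ and $\omega>0$ be any sequences with $n^2\omega/\|\Lambda\|_F\to0$, and let the $X_t$ be independent $\mathcal N(0,\Lambda)$. For every test of level $\phi$ at this null, there are alternatives with the same $X_t$ and one trend with $\omega_1\ge\omega$, along which its power is at most $\phi+o(1)$.*

Against a single trend in an unknown direction, test (2) is therefore rate-optimal for every $p$ and every $\Lambda$. Knowing the null distribution would not improve the rate.

### 2.2 Detection boundaries

Let $p\to\infty$, and fix $C_0>1$ and $s>0$. We consider three classes of sequences of $I(0)$ processes, with $\mathcal C_s\subset\mathcal C_0\subset\mathcal C_{\rm w}$.

- $\mathcal C_{\rm w}$ consists of the weakly stationary processes with $\sum_{k\in\mathbb Z}\|\Gamma(k)\|\le C_0^2$.
- $\mathcal C_0$ consists of the processes $\sum_{j\ge0}\Psi_j\epsilon_{t-j}$ with $\sum_j\|\Psi_j\|\le C_0$, $\lim_{\ell\to\infty}\sup_n\sum_{j>\ell}\|\Psi_j\|=0$ and $\|\Lambda\|_F\ge p^{1/2}/C_0$.
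- $\mathcal C_s$ consists of the members of $\mathcal C_0$ with $\sum_j(1+j)^s\|\Psi_j\|\le C_0$.

The first class is the multivariate form of the definition of $I(0)$ used by Chang, Cheng & Yao (2022). Define
$$
D_{\rm w}(\Omega)=\frac{n^2\operatorname{tr}\Omega}{p},\qquad
D_0(\Omega)=\frac{n^2\|\Omega\|_F}{p^{1/2}},\qquad
D_s(\Omega)=D_0(\Omega)+\frac{n^2\operatorname{tr}\Omega}{p^{1/2}+pn^{-s}} .
$$

Let $\Omega_0$ be a sequence of nonnegative definite matrices. We call a test *blind at* $\Omega_0$ if its power is at most $\phi+o(1)$ along some sequence of alternatives of the following kind. The $X_t$ are independent $\mathcal N(0,I_p)$, the walk is Gaussian and independent of them, and each ordered eigenvalue of $\Omega$ is at least the corresponding eigenvalue of $\Omega_0$.

**Theorem 2.** *Let $p\to\infty$ at any speed, and let $(\mathcal C,D)$ be one of $(\mathcal C_{\rm w},D_{\rm w})$, $(\mathcal C_0,D_0)$ and $(\mathcal C_s,D_s)$.*

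(i) *There is a test of level $\phi$ on $\mathcal C$ whose power tends to one whenever $X\in\mathcal C$ and $D(\Omega)\to\infty$. For $\mathcal C_0$ it is test (2). The other two tests use the constants defining the class.*

(ii) *If $D(\Omega_0)\to0$, every test of level $\phi$ on $\mathcal C$ is blind at $\Omega_0$.*

*For $\mathcal C_{\rm w}$, part (ii) holds even if the level is required only for strictly stationary members with $\mathcal N(0,I_p)$ marginals whose maximal correlation between past and future tends to zero.*

For $r$ trends of equal variance $\omega$, the boundaries are as follows.

| Null class | Boundary for $n^2\omega$ | Attained by |
|---|---|---|
| $\mathcal C_{\rm w}$ | $p/r$ | divergence |
| $\mathcal C_0$ | $(p/r)^{1/2}$ | splitting |
| $\mathcal C_s$ with $p\le n^{2s}$ | $p^{1/2}/r$ | pooling, combined with splitting |

When $r=p$, the familiar gain of $p^{1/2}$ from pooling is lost entirely under $\mathcal C_0$. The last assertion of Theorem 2 shows that a vanishing mixing coefficient is no substitute for linearity in Theorem 1.

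The next result concerns $\hat\Gamma(0)=n^{-1}\sum_t(Y_t-\bar Y)(Y_t-\bar Y)^\top$. It covers every rule based on the eigenvalues of this matrix.

**Proposition 2.** *Let $p\to\infty$, and let $\Omega_0$ have rank one with $n^2\|\Omega_0\|/p\to0$. Every test that depends on the data only through $\hat\Gamma(0)$ and has level $\phi$ on $\mathcal C_0$ is blind at $\Omega_0$.*

### 2.3 The power envelope

We now place the alternative on the boundary for $\mathcal C_0$. Let $c=(c_0,c_1,\dots)$ satisfy $c_0\ge0$, $c_1\ge c_2\ge\dots\ge0$ and $0<\|c\|^2=\sum_{j\ge0}c_j^2<\infty$.

**Condition 2.** $n^2\omega_j/\|\Lambda\|_F\to c_j$ for each $j\ge1$, and $\rho_n\to\|c\|$. Moreover $\|\Lambda\|/\|\Lambda\|_F\to0$ and $n^2\|\Lambda\|\operatorname{tr}\Omega/\|\Lambda\|_F^2\to0$.

The coordinate $c_0$ measures the joint effect of many individually negligible trends. The last two requirements follow from the first two if $X\in\mathcal C_0$, $p\to\infty$ and there are $o(p)$ trends.

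Let $\mathcal H$ be the space of symmetric kernels in $L^2([0,1]^2)$ that integrate to zero in each variable. Write $H^\circ$ for the double centring of a kernel $H$. For independent Brownian motions $W_j$, put
$$
\xi_j=\{W_j(x)W_j(y)-\min(x,y)\}^\circ\quad(j\ge1),\qquad \Xi=\sum_{j\ge0}c_j\xi_j,
$$
where $\xi_0$ is an independent centred Gaussian element of $\mathcal H$ with the covariance of $\xi_1$.

Identify $A\in\mathcal A_K$ with the kernel equal to $KA_{ij}$ on the $(i,j)$th square of side $1/K$. This embeds $\mathcal A_K$ isometrically in $\mathcal H$, and $\mathcal A_K\subset\mathcal A_{2K}$. Let $\Theta_K$ be the projection of $\Xi$ onto $\mathcal A_K$, and let $N$ be an independent standard Gaussian element of $\mathcal A_K$. The problem of testing
$$
2^{1/2}N\qquad\text{against}\qquad\Theta_K+2^{1/2}N \tag{3}
$$
has likelihood ratio
$$
L_K(x)=E\exp\{\langle x,\Theta_K\rangle/2-\|\Theta_K\|_F^2/4\}.
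$$
Let $\beta_K(c)$ be the Neyman–Pearson power for (3) at level $\phi$. It is nondecreasing along $K=4,8,16,\dots$, and we denote its limit by $\beta(c)$.

The two laws in (3) differ, and knowledge of $\Theta_K$ can only increase the power. Hence
$$
\phi<\beta(c)\le E\,\Phi(2^{-1/2}\|\Xi\|_{L^2}-z_{1-\phi})<1,
$$
where $\Phi$ is the standard normal distribution function and $z_{1-\phi}=\Phi^{-1}(1-\phi)$.

**Theorem 3.** *Let $p\to\infty$ at any speed.*

(i) *The function $h=L_K$ is permitted in (2), so Theorem 1 applies to it. Under Conditions 1 and 2 the power of this test tends to $\beta_K(c)$.*

(ii) *Consider any test of level $\phi$ on the Gaussian members of $\mathcal C_0$, and any $\eta>0$. There are Gaussian alternatives satisfying Conditions 1 and 2 along which its power is at most $\beta(c)+\eta+o(1)$. They have $X\in\mathcal C_0$, $\Lambda=\{1+o(1)\}I_p$ and $o(p)$ trends.*

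Thus $\beta(c)$ is the exact maximin power under Conditions 1 and 2. No invariance is imposed on the competing tests, and the value does not depend on how $p$ grows with $n$.

**Corollary 1.** *Let $p\to\infty$. A test of level $\phi$ on $\mathcal C_0$ with power tending to one against all alternatives with $X\in\mathcal C_0$ and $\|\Omega\|\ge1$ exists if and only if $p=o(n^4)$.*

### 2.4 Implementation of the test

Test (2) is invariant to shifts, rotations and a common rescaling of the data. For fixed $K$, the matrices it uses take $O(np)$ operations to compute. Its finite-sample behaviour is not studied here.

**Algorithm 1.** The inputs are the data, $\phi$, $K$ and optionally $c$.

1. Compute $G$ on the full window and on each of the $J$ short windows.
2. Fit $a_i+a_j+g_{|i-j|}$ to the $K^2$ entries of each $G$ by least squares. The residual matrices are $Q,Q_1,\dots,Q_J$.
3. Take $h(x)=\|x\|_F^2$, or take $h=L_K$ to target $c$. The function $L_K$ does not depend on the data and can be evaluated by simulation.
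4. Compute $\hat\sigma$ and apply (2).

## Supplementary material: proofs

Throughout, $C$ denotes a constant that does not depend on $n$.

### S1 Preliminary results

*Proof of Proposition 1.* If $A\in\mathcal A_K$, the zero row sums give
$$
\langle A,G\rangle=-\frac1{2m}\sum_{i,j}A_{ij}\sum_{t\in\text{cell }i}\ \sum_{u\in\text{cell }j}\|Y_t-Y_u\|^2 .
$$
The expectation of the inner double sum depends only on $|i-j|$, and $A$ sums to zero along diagonals. ∎

Proposition 1 applies to (1) whenever $X_t$ is linear. It still applies after deleting $X_t$, deleting the walk, or replacing $X_t$ by $\Psi\epsilon_t$. The resulting changes in $Q$ therefore have mean zero, and we need only bound their variances.

For a linear form $U=\sum_uC_u\epsilon_u$, put $[U]=\|\operatorname{cov}(U)\|_F^{1/2}$. This is the Schatten 4-norm of the block row $(C_u)$, so it is a norm. If $e$ stacks the innovations and $H$ is symmetric, then $\operatorname{var}(e^\top He)\le(\kappa+1)\|H\|_F^2$. Hölder's inequality for Schatten norms now gives
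$$
\operatorname{var}(U^\top V)\le(\kappa+1)[U]^2[V]^2 .
$$
Suppose two $K$-tuples of linear forms have norms at most $x$ and differ by at most $y$ in norm. For fixed $A$, their Gram matrices then satisfy
$$
\operatorname{var}\langle A,G\rangle\le Cx^4,\qquad\operatorname{var}\langle A,G-G'\rangle\le Cx^2y^2. \tag{4}
$$

If $A$ is symmetric with zero row sums, we may subtract from the data both $\mu$ and the value of the walk before the window. Then $Z_i=Z_i^X+mBM_i$, where $Z_i^X$ is the contribution of $X$ and
$$
M_i=m^{-1/2}\sum_{u\in\text{window}}w_{iu}\epsilon_u .
$$
Here $w_{iu}$ is the fraction of times $t$ in cell $i$ with $t\ge u$. Also put $N_i=m^{-1/2}\sum_{u\in\text{cell }i}\epsilon_u$.

**Lemma 1.** *Let $m\to\infty$, let $X_t$ be linear, and let $A$ be a fixed symmetric matrix with zero row sums.*

(i) *We have $[Z_i^X]\le\sum_j\|\Psi_j\|_4$ and $[mBM_i]^2\le Km^2\|\Omega\|_F$. Under Condition 1, $[Z_i^X-\Psi N_i]^2=o(\|\Lambda\|_F)$.*

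(ii) *Let $X_t=\Psi\epsilon_t$, where $\Psi=0$ is allowed, and let $\nu=\|\Lambda\|_F+m^2\|\Omega\|_F>0$. Replacing the innovations by Gaussian ones preserves the mean of $\langle A,G\rangle/\nu$. It changes the variance by $o(1)$, and the characteristic function by $o(1)$ uniformly on compact sets.*

*Proof.* (i) The term of $Z_i^X$ that contains $\Psi_j$ has norm $\|\Psi_j\|_4$. It differs from $\Psi_jN_i$ by a form of norm $\|\Psi_j\|_4\{2\min(j,m)/m\}^{1/2}$. Sum over $j$. The bound for the walk follows from $0\le w_{iu}\le1$.

(ii) The coefficient of each $\epsilon_u$ in $Z_i$ has Schatten 4-norm at most $(2\nu/m)^{1/2}$. Hence $\langle A,G\rangle/\nu=e^\top He$, where each of the $(Km)^2$ time blocks of $H$ has Frobenius norm at most $C/m$. The diagonal terms have the same mean under both laws and total variance $O(1/m)$. The off-diagonal part has the same variance under both laws.

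For the off-diagonal part we use Lindeberg's replacement argument, as in Rotar' (1979). The numbers $I_a=\sum_{b\ne a}H_{ab}^2$ satisfy $I_a\le C/m$ and $\sum_aI_a\le C$. As a function of one scalar innovation, the form equals $R+e_aS$, where $(R,S)$ is independent of $e_a$ and $E|S|^3\le(ES^4)^{3/4}\le CI_a^{3/2}$. By Taylor's formula, replacing $e_a$ changes the characteristic function at $v$ by at most $C|v|^3I_a^{3/2}$. These errors sum to $O(|v|^3m^{-1/2})$. ∎

**Lemma 2.** *Let $\zeta_1,\zeta_2,\dots$ be independent copies of a centred square-integrable random vector of fixed dimension. Let $a_{n,1}\ge a_{n,2}\ge\dots\ge0$ satisfy $a_{n,k}\to a_k$ and $\sum_ka_{n,k}^2\to\sum_{k\ge0}a_k^2<\infty$, with $a_0\ge0$. Then $\sum_ka_{n,k}\zeta_k\to\sum_{k\ge0}a_k\zeta_k$ in distribution, where $\zeta_0$ is an independent centred Gaussian vector with the covariance of $\zeta_1$.*

*Proof.* Choose $k_n\to\infty$ so slowly that $\sum_{k\le k_n}(a_{n,k}-a_k)^2\to0$. The sum over $k\le k_n$ converges in mean square. The remaining weights are at most $Ck_n^{-1/2}$ and their squares sum to $a_0^2+o(1)$, so Lindeberg's theorem applies to them. ∎

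Ordered weights with bounded sum of squares always have a subsequence satisfying the assumptions of Lemma 2.

We also need two Gaussian bounds. Let the $z_k$ be independent standard normal variables, and let $w_k\ge0$ sum to one. Markov's inequality gives
$$
\operatorname{pr}\Big(\sum_kw_kz_k^2\le\eta\Big)\le \mathrm e\prod_k(1+2w_k/\eta)^{-1/2}\le2\eta^{1/2}. \tag{5}
$$
If $\Sigma_i,\Sigma_i'\succeq I/2$, the total variation distance satisfies
$$
\mathrm{TV}\Big\{\bigotimes_i\mathcal N(0,\Sigma_i),\ \bigotimes_i\mathcal N(0,\Sigma_i')\Big\}\le\Big(\sum_i\|\Sigma_i-\Sigma_i'\|_F^2\Big)^{1/2}. \tag{6}
$$
Indeed, with $\Delta=\Sigma'-\Sigma$, the symmetrized Kullback–Leibler divergence of one factor is $\operatorname{tr}(\Sigma^{-1}\Delta\Sigma'^{-1}\Delta)/2\le2\|\Delta\|_F^2$. Now apply Pinsker's inequality.

### S2 Proof of Theorem 1

(i) Rescale so that $\|\Lambda\|_F=1$, and let $\lambda_k$ be the ordered eigenvalues of $\Lambda$. If $X_t=\Psi\epsilon_t$ with Gaussian innovations, then for every cell length $Q$ is distributed as $\sum_k\lambda_k\Pi_K(z_kz_k^\top)$, with independent $z_k\sim\mathcal N(0,I_K)$.

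It suffices to argue along subsequences on which Lemma 2 applies. By (4), Lemma 1 and the Cramér–Wold device, $Q$ converges in distribution to
$$
Q_\infty=\sum_{k\ge1}a_k\Pi_K(z_kz_k^\top)+2^{1/2}a_0N,\qquad\sum_{k\ge0}a_k^2=1 .
$$

Let $Q_b'$ be $Q_b$ with $X_t$ replaced by $\Psi\epsilon_t$. The $Q_b'$ are independent and identically distributed, and $E\|Q_b-Q_b'\|_F^2\to0$. By Lemma 1(ii), $Q_b'\to Q_\infty$ in distribution and $E\|Q_b'\|_F^2\to2d=E\|Q_\infty\|_F^2$. Thus $\|Q_b'\|_F^2$ is uniformly integrable. The law of large numbers shows that, in probability, $\hat\sigma\to1$ and the empirical law of the $Q_b/\hat\sigma$ converges weakly to the law of $Q_\infty$.

We claim that $h(Q_\infty)$ has a continuous distribution function $F$. Level sets of a nonconstant analytic function have Lebesgue measure zero. If $a_1=0$, then $Q_\infty=2^{1/2}N$ and the claim follows. If $a_1>0$, condition on everything except $z_1$. The map $z\mapsto h\{x+a_1\Pi_K(zz^\top)\}$ is analytic. It is unbounded, because $\Pi_K(zz^\top)\ne0$ for some $z$. The claim follows again.

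The left side of (2) therefore equals $1-F\{h(Q/\hat\sigma)\}+o_{\rm p}(1)$, which converges in distribution to a uniform variable.

(ii) Put $\nu=m^2\|\Omega\|_F$. By (4) and Lemma 1(i), deleting $X_t$ changes $T_n$ by $o_{\rm p}(\nu)$. The vectors $M_2-M_1$ and $M_4-M_3$ involve disjoint innovations, and each has covariance $v_mI$ with $v_m\to2/3$. By Lemma 1(ii), $T_n/\nu$ has the same subsequential limits as
$$
v_m\sum_k\frac{\omega_k}{\|\Omega\|_F}(z_k^2-z_k'^2),
$$
with independent standard normal $z_k,z_k'$. By Lemma 2 these limits have no atoms.

On the other hand, (4) gives
$$
E\hat\sigma^2\le C\Big\{\Big(\sum_j\|\Psi_j\|_4\Big)^2+m\|\Omega\|_F\Big\}^2=o(\nu^2).
$$
Since $|T_n|\le C\|Q\|_F$, it follows that $\|Q\|_F/\hat\sigma\to\infty$ in probability. By the definition of $\hat\sigma$, at most a fraction $\phi$ of the $Q_b/\hat\sigma$ lie outside the ball of radius $(2d/\phi)^{1/2}$. With probability tending to one, either $\hat\sigma=0$ or $h(Q/\hat\sigma)$ exceeds the maximum of $h$ on this ball. In both cases the test rejects.

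(iii) Choose $a\to\infty$ with $an^2\omega/\|\Lambda\|_F\to0$. Let the trend be $bR_t$, where $R=(R_1,\dots,R_n)^\top$ is a standard Gaussian walk independent of $X$. Give $b$ the prior $\mathcal N(0,a\omega\Lambda^2/\|\Lambda\|_F^2)$. By (5), $\|b\|^2\ge\omega$ with probability tending to one.

Work in the eigenbasis of $\Lambda$ and condition on $R$. The $p$ series are independent, with covariance matrices $\lambda_i(I_n+a\omega\lambda_iRR^\top/\|\Lambda\|_F^2)$. Rescale those with $\lambda_i>0$ and apply (6). The mixture is within
$$
a\omega E\|R\|^2/\|\Lambda\|_F\le an^2\omega/\|\Lambda\|_F\to0
$$
of the null in total variation. The average power is thus at most $\phi+o(1)$, and so is the power at some $b$ with $\|b\|^2\ge\omega$. ∎

### S3 Proof of Theorem 2(i)

*The class $\mathcal C_0$.* Since $\|\Psi_j\|_4\le p^{1/4}\|\Psi_j\|$ and $\|\Lambda\|_F\asymp p^{1/2}$, Condition 1 holds and $\rho_n\asymp D_0$. Apply Theorem 1.

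*The class $\mathcal C_{\rm w}$.* Use two cells of length $m=\lfloor n/2\rfloor$, and reject if $\|Z_2-Z_1\|^2>4C_0^2p/\phi$. As $E\|Z_2^X-Z_1^X\|^2\le4C_0^2p$, Markov's inequality gives the level.

The walk contributes $V=mB(M_2-M_1)$ to $Z_2-Z_1$. By Lemma 1(ii), the inequality $\|\Omega\|_F\le\operatorname{tr}\Omega$ and (5), no subsequential limit of $\|V\|^2/(m^2\operatorname{tr}\Omega)$ has an atom at zero. If $D_{\rm w}\to\infty$, then $\|V\|^2/p\to\infty$ in probability, and the power tends to one.

*The class $\mathcal C_s$.* Use seven cells of length $m=\lfloor n/7\rfloor$ and put $P_n=(Z_7-Z_1)^\top(Z_5-Z_3)$. For $k\ge1$,
$$
v(k)=E\|Y_{t+k}-Y_t\|^2=k\operatorname{tr}\Omega+v_*-2\operatorname{tr}\Gamma(k)-2\sum_{j\ge k}\operatorname{tr}(B^\top\Psi_j),
$$
where $v_*$ does not depend on $k$. For weights $a_t$ and $b_u$ that each sum to zero,
$$
E\Big(\sum_ta_tY_t\Big)^\top\Big(\sum_ub_uY_u\Big)=-\frac12\sum_{t,u}a_tb_u\,v(|t-u|).
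$$
In $P_n$ only lags exceeding $m$ occur, and $v_*$ cancels. We also have $\sum_{k>m}|\operatorname{tr}\Gamma(k)|\le C_0^2pm^{-s}$ and $|\operatorname{tr}(B^\top\Psi_j)|\le(p\operatorname{tr}\Omega)^{1/2}\|\Psi_j\|$. Together with (4), this gives
$$
EP_n=2m^2\operatorname{tr}\Omega+O\{pn^{-s}+n^{1-s}(p\operatorname{tr}\Omega)^{1/2}\},\qquad\operatorname{var}P_n\le Cp(1+D_0)^2,
$$
with constants depending only on $(C_0,s,\kappa)$.

Reject if test (2) rejects at level $\phi/2$ or if $P_n>C'(p^{1/2}+pn^{-s})$. For large $C'$, Chebyshev's inequality gives level $\phi$.

Let $D_s\to\infty$. Along subsequences with $D_0\to\infty$, the first rule rejects with probability tending to one. Along subsequences with $D_0$ bounded, $n^2\operatorname{tr}\Omega/(p^{1/2}+pn^{-s})\to\infty$. Then $P_n/(2m^2\operatorname{tr}\Omega)\to1$ in probability, and the second rule does so. ∎

### S4 Proofs of Theorem 2(ii) and Proposition 2

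We use four facts.

(a) *Removing the mean.* Give $\mu$ the prior $\mathcal N(0,\sigma^2I_p)$. For fixed $n$, as $\sigma\to\infty$, the joint law of the centred data and $\bar Y$ approaches in total variation the product of the law of the centred data and this prior. In comparing two mixtures we may therefore restrict each series to $\mathbf 1^\perp\subset\mathbb R^n$. Covariance terms of the form $a_t+a_u$ vanish there.

(b) *Gaussian nulls.* For $s\ge0$ write $|\gamma|_s=\sum_k(1+|k|)^s|\gamma(k)|$. This is a Banach algebra norm under convolution, with unit $\delta$. Let $\gamma$ be even with $|\gamma|_s<1$, and put
$$
\ell=\log(\delta+\gamma),\qquad\psi=\exp\{\ell(0)\delta/2+\ell\,I(k>0)\}.
$$
Then $\psi$ is a causal filter with autocovariance $\delta+\gamma$, and $|\psi-\delta|_s\le(1-|\gamma|_s)^{-1/2}-1$. Let $X^\gamma$ consist of $p$ independent Gaussian series with this autocovariance. If $|\gamma|_s\to0$, then $X^\gamma\in\mathcal C_s$, including the case $s=0$, and $\Lambda=\{1+o(1)\}I_p$. We use white noise for the finitely many $n$ at which $\gamma$ is too large.

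(c) *From priors to sequences.* Suppose every selection from the supports of the null priors belongs to the null class. Then the average null rejection probability is at most $\phi+o(1)$. Likewise, an upper bound on average power holds, up to $o(1)$, at some point of any set whose prior probability tends to one.

(d) *Gaussian matrices.* For $r\le p$, all singular values of a $p\times r$ standard Gaussian matrix lie within $r^{1/2}+x$ of $p^{1/2}$ with probability at least $1-2\mathrm e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

*The prior on alternatives.* In this proof $\omega_j$ denotes the eigenvalues of $\Omega_0$, which we may assume nonzero. Let $r=\lceil p/4\rceil$, draw independent $g_j\sim\mathcal N(0,I_p)$, and put
$$
\Omega=\frac9p\sum_{j\le r}\omega_jg_jg_j^\top+\omega_rI_p .
$$
By (d), with probability tending to one the least singular value of $(g_1,\dots,g_r)$ exceeds $p^{1/2}/3$. The $j$th eigenvalue of $\Omega$ is then at least $\omega_j$. This follows from the first term for $j\le r$ and from the second for $j>r$.

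Let $R_j$ be the standard Gaussian walk that multiplies $g_j$, and let $V_0=(\min(t,u))_{t,u\le n}$. Given $R_1,\dots,R_r$, the $p$ series are independent $\mathcal N(0,I_n+S/p)$, where
$$
S=9\sum_{j\le r}\omega_jR_jR_j^\top+p\omega_rV_0 .
$$
Since $p\omega_r\le4\operatorname{tr}\Omega_0$ and $E\|R_j\|^4\le3n^4$,
$$
ES=\tau V_0\ \text{ with }\ \tau\le13\operatorname{tr}\Omega_0,\qquad E\|S-ES\|_F\le16n^2\|\Omega_0\|_F. \tag{7}
$$
By (a) and (c), it suffices to find null processes whose law on $\mathbf 1^\perp$ is within $o(1)$ of this mixture in total variation.

*The class $\mathcal C_0$.* Take $\gamma(k)=-\tau|k|I(|k|<n)/(2p)$. Since $\min(t,u)=(t+u-|t-u|)/2$, each series of $X^\gamma$ has covariance $I_n+ES/p$ on $\mathbf 1^\perp$. By (6) and (7), the distance is at most $16D_0(\Omega_0)$. Moreover $|\gamma|_s\le\tau n^{2+s}/p$. In particular $|\gamma|_0\le13D_0(\Omega_0)\to0$, so (b) applies.

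*The class $\mathcal C_s$.* For those $n$ with $pn^{-s}\ge p^{1/2}$, use the same process, which now has $|\gamma|_s\le26D_s(\Omega_0)\to0$. For the other $n$, use white noise. By (6), its distance from the mixture is at most $p^{-1/2}E\operatorname{tr}S\le26D_s(\Omega_0)$.

*The class $\mathcal C_{\rm w}$.* Extend the $R_j$ to two-sided walks and put $\eta=D_{\rm w}(\Omega_0)^{1/2}\to0$. For $t,u\in\mathbb Z$, define
$$
\Delta_{tu}=9\sum_{j\le r}\omega_j(R_{j,t}-R_{j,u})^2+p\omega_r|t-u|,\qquad
H_{tu}=-\min\Big(\frac{\Delta_{tu}}{2p},\frac\eta{2n}\Big)I(|t-u|<n).
$$
The absolute row sums of $H$ are at most $\eta$, so $\|H\|\le\eta<1$ for large $n$. Given the walks, let $X$ consist of $p$ independent centred Gaussian series with covariance $I+H$. Unconditionally, $X$ is strictly stationary, $X_t\sim\mathcal N(0,I_p)$ and $\sum_k\|\Gamma(k)\|\le1+\eta$.

Doob's inequality gives $E\max_{1\le t,u\le n}\Delta_{tu}\le16n\tau$. The truncation is therefore active within the sample with probability at most $16n^2\tau/(p\eta)\to0$. When it is inactive, $H$ and $S/p$ agree on $\mathbf 1^\perp$, because $\Delta_{tu}=S_{tt}+S_{uu}-2S_{tu}$. This proves (ii).

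For the last assertion, let $f$ and $f'$ be unit-variance functions of $(X_t)_{t\le0}$ and $(X_t)_{t\ge1}$, respectively. Their conditional means given the walks depend on disjoint increments, so these means are independent. For jointly Gaussian families, the maximal correlation equals the maximal linear correlation (Kolmogorov & Rozanov, 1960). Given the walks, the latter is at most $\eta/(1-\eta)$. The conditional covariance formula and the Cauchy–Schwarz inequality give $|\operatorname{cov}(f,f')|\le\eta/(1-\eta)$. ∎

*Proof of Proposition 2.* Let $\omega=\|\Omega_0\|$, and take the trend $bR_t$ with $b\sim\mathcal N(0,2\omega I_p/p)$. Then $\|b\|^2\ge\omega$ with probability tending to one. Let $P$ be the projection onto $\mathbf 1^\perp$. Given $R$, the centred series are independent and Gaussian. Their covariance on $\mathbf 1^\perp$ is the identity plus a rank-one matrix with eigenvalue $\theta=2\omega\|PR\|^2/p$, and $E\theta\to0$.

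Let $v=((-1)^t)_{t\le n}$ and $\gamma(k)=\theta(-1)^kI(|k|<n)/\|Pv\|^2$. Then $|\gamma|_0\le3\theta$. On $\mathbf 1^\perp$, the covariance of each series of $X^\gamma$ is again the identity plus a rank-one matrix with eigenvalue $\theta$. The two laws differ by an orthogonal map of $\mathbf 1^\perp$ applied to every series, and such a map leaves $\hat\Gamma(0)$ unchanged.

Mix these nulls over $\theta$, replacing $\theta$ by zero if it exceeds $(E\theta)^{1/2}$. That event has vanishing probability, so (b) and (c) complete the proof. ∎

### S5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3(i).* The function $L_K$ is convex. It extends to an entire function, since at a complex argument $x$ its integrand is bounded by $\exp(\|\operatorname{Re}x\|_F^2/4)$.

The cell integrals of Brownian motion have a nonsingular covariance matrix. Hence, for $0\ne A\in\mathcal A_K$, the centred variable $\langle A,\Theta_K\rangle$ has positive variance, and it is positive with positive probability. So $L_K\to\infty$ along every ray. By convexity, $L_K(x)\to\infty$ as $\|x\|_F\to\infty$.

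Now assume Conditions 1 and 2, and rescale so that $\|\Lambda\|_F=1$. To find the limit of $Q$, by (4) and Lemma 1 we may take $X_t=\Psi\epsilon_t$ with Gaussian innovations. For $A\in\mathcal A_K$, write $\langle A,G\rangle=e^\top(H_1+H_2+H_3)e$. Here
$$
H_1=E_1\otimes\Psi^\top\Psi,\qquad H_2=m^2E_2\otimes B^\top B,
$$
and $H_3$ is the symmetric part of $2mE_3\otimes\Psi^\top B$. The $Km\times Km$ matrices $E_i$ have bounded Frobenius norms. All three forms have mean zero by Proposition 1. We have $\|H_1\|_F=\|A\|_F$, and Condition 2 gives
$$
\|H_1\|\to0,\qquad\|H_2\|_F\le C,\qquad\|H_3\|_F^2+|\operatorname{tr}(H_1H_2)|\le Cm^2\|\Lambda\|\operatorname{tr}\Omega\to0 . \tag{8}
$$

The form $e^\top H_2e$ is distributed as $\sum_km^2\omega_k\zeta_k^\top A\zeta_k$, with independent centred Gaussian $K$-vectors $\zeta_k$. Their common covariance converges to that of $(K^{3/2}\int_{(i-1)/K}^{i/K}W_1)_{i\le K}$. Replacing it by the limit changes this centred sum by $o(1)$ in mean square. Lemma 2 then gives $e^\top H_2e\to\langle A,\Theta_K\rangle$ in distribution. All moments converge too, since the $k$th cumulant of a Gaussian form $e^\top He$ is $2^{k-1}(k-1)!\operatorname{tr}H^k$, which is bounded here.

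By (8),
$$
\operatorname{tr}(H_1+H_2)^2-\operatorname{tr}H_2^2\to\|A\|_F^2,\qquad\operatorname{tr}(H_1+H_2)^k-\operatorname{tr}H_2^k\to0\quad(k\ge3).
$$
For $k\ge3$, each omitted product contains a factor $H_1$ and at least two other factors of bounded Frobenius norm. Thus the cumulants converge to those of $\langle A,\Theta_K+2^{1/2}N\rangle$, which has a finite moment generating function near zero. Hence $Q\to\Theta_K+2^{1/2}N$ in distribution.

On the short windows $m'^2\|\Omega\|_F\to0$, so the walk is negligible in mean square by (4). As in §S2, $\hat\sigma\to1$ and the empirical law of the $Q_b/\hat\sigma$ converges to that of $2^{1/2}N$. The limiting rule is the likelihood ratio test for (3). Its boundary has probability zero under both laws, so the power tends to $\beta_K(c)$. ∎

The converse needs the fact that the split statistics exhaust the directions which a stationary covariance cannot reach. Let $\mathcal T\subset\mathcal H$ be the space of kernels $g(|x-y|)^\circ$ with $g$ continuous on $[0,1]$.

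**Lemma 3.** *Each $\mathcal A_K$ is orthogonal to $\mathcal T$, and $\mathcal T+\bigcup_k\mathcal A_{2^k}$ is dense in $\mathcal H$.*

*Proof.* The integral of $g(|x-y|)$ over the $(i,j)$th square depends only on $|i-j|$, which gives orthogonality. It remains to show that any $H\in\mathcal H$ orthogonal to every $\mathcal A_{2^k}$ lies in the closure of $\mathcal T$.

Let $f$ be smooth, symmetric and compactly supported in $(0,1)^2$. Difference the array $f(i/K,j/K)$ once in each of the directions $(1,0)$, $(0,1)$ and $(1,1)$. For large $K$ the result belongs to $\mathcal A_K$, by telescoping. After rescaling, its kernel converges uniformly to $\partial_x\partial_y(\partial_x+\partial_y)f$. Since $H$ is symmetric, it follows that
$$
\partial_x\partial_y(\partial_x+\partial_y)H=0
$$
in the sense of distributions on the open square.

Dilate $H$ slightly about the centre of the square and convolve it with a symmetric mollifier. This approximates $H$ in $L^2$ by smooth symmetric solutions $\tilde H$ of the same equation on a larger square. For such a solution, $\partial_x\partial_y\tilde H$ is constant along diagonals. It therefore equals $-g''(x-y)$ for some even $g$. Then $\tilde H-g(x-y)$ has the form $a(x)+b(y)$, so $\tilde H^\circ\in\mathcal T$. Double centring is continuous in $L^2$, which completes the proof. ∎

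*Proof of Theorem 3(ii).* It suffices to prove the bound with $4\eta$ in place of $\eta$.

*Step 1: a finite approximation.* By Lemma 3 there are a dyadic $K$ and a finite-dimensional $\mathcal T_0\subset\mathcal T$ such that the projection $\Pi$ onto $\mathcal V=\mathcal A_K\oplus\mathcal T_0$ satisfies
$$
\|c\|^2E\|\xi_1-\Pi\xi_1\|_{L^2}^2\le\eta^2 .
$$
Choose a finitely valued $U=U'+U''$, with $U'\in\mathcal A_K$ and $U''\in\mathcal T_0$, such that $E\|\Pi\Xi-U\|_{L^2}\le\eta$.

Let $u_1,\dots,u_l$ be the values of $U''$. Put $F=\sum_ik_iu_i$, where the $k_i$ are uniform on $\{1,\dots,\lceil1/\eta\rceil\}$, independent of each other and of everything else. Adding $u_i$ to $F$ amounts to increasing $k_i$ by one. Therefore
$$
\mathrm{TV}\{\operatorname{law}(F+U),\operatorname{law}(F+U')\}\le\eta. \tag{9}
$$
Write $F=g(|x-y|)^\circ$, where $g$ ranges over finitely many continuous functions.

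*Step 2: the priors.* Let $r\to\infty$ with $r=o(p)$. Let $c_{n,1},\dots,c_{n,2r}$ consist of $c_1,\dots,c_r$ and $r$ copies of $c_0r^{-1/2}$, in decreasing order. Then $\tau=\sum_jc_{n,j}\le(2r)^{1/2}\|c\|=o(p^{1/2})$. Define
$$
\gamma_1(k)=\frac{g(|k|/n)}{np^{1/2}},\qquad\gamma_0(k)=\gamma_1(k)-\frac{\tau|k|}{2n^2p^{1/2}}\qquad(|k|<n),
$$
and let both vanish for $|k|\ge n$. Both $|\gamma_0|_0$ and $|\gamma_1|_0$ tend to zero.

Under the null take $X=X^{\gamma_0}$. Under the alternative take $X=X^{\gamma_1}$ and an independent Gaussian walk with
$$
\Omega=\frac1{n^2p^{1/2}}\sum_{j\le2r}c_{n,j}b_jb_j^\top,
$$
where the $b_j$ are independent $\mathcal N(0,I_p)$. By (d), with probability tending to one the ordered eigenvalues of $n^2p^{-1/2}\Omega$ equal $c_{n,j}\{1+o(1)\}$ uniformly in $j\le2r$. On this event, by (b), the alternatives have all the properties stated in the theorem.

For a piecewise continuous kernel $H$, let $H_{[n]}$ be the matrix $(n^{-1}H(t/n,u/n))_{t,u\le n}$ compressed to $\mathbf 1^\perp$. Double centring does not change $H_{[n]}$, and Riemann sums give $\|H_{[n]}\|_F\to\|H\|_{L^2}$ for $H\in\mathcal V$. Put
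$$
\Sigma=I+\tau p^{-1/2}\{\min(x,y)\}_{[n]},\qquad P_H=\mathcal N(0,\Sigma+p^{-1/2}H_{[n]})^{\otimes p}.
$$
Then $\Sigma\succeq I$ and $\|\Sigma-I\|\to0$.

By (a) we work on $\mathbf 1^\perp$, where the null mixture is $EP_F$. Write the walk that multiplies $b_j$ as $n^{1/2}W_j(t/n)$, and integrate out the $b_j$. The alternative mixture is then $EP_{F+\Xi_n}$, with $\Xi_n=\sum_jc_{n,j}\xi_j$.

*Step 3: removing the stationary directions.* The $\xi_j$ are independent and centred, so Riemann sums give
$$
\limsup_nE\|(\Xi_n-\Pi\Xi_n)_{[n]}\|_F^2\le\eta^2 .
$$
By Lemma 2, $\Pi\Xi_n\to\Pi\Xi$ in distribution. The second moments are bounded, so these variables can be coupled to converge in mean. Hence there is a coupling with $\limsup_nE\|(\Xi_n-U)_{[n]}\|_F\le2\eta$.

For large $n$, the covariance matrices of $P_{F+\Xi_n}$ and $P_{F+U}$ both dominate $I/2$. The first is the covariance of $X^{\gamma_1}$ plus a nonnegative definite matrix, and the second converges to $I$. By (6) and (9),
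$$
\limsup_n\mathrm{TV}(EP_{F+\Xi_n},EP_{F+U'})\le3\eta. \tag{10}
$$

*Step 4: the limit experiment.* For $H\in\mathcal V$, put $\tilde H=\Sigma^{-1/2}H_{[n]}\Sigma^{-1/2}$. Then $\|\tilde H\|\le\|\tilde H\|_F\to\|H\|_{L^2}$. Under $P_0$, the $p$ series multiplied by $\Sigma^{-1/2}$ are independent standard Gaussian vectors $z_i$. Expanding in the eigenvalues of $p^{-1/2}\tilde H$ gives
$$
\log\frac{\mathrm dP_H}{\mathrm dP_0}=\frac12G_n(H)-\frac14\|H\|_{L^2}^2+o_{\rm p}(1),\qquad
G_n(H)=p^{-1/2}\sum_{i=1}^p(z_i^\top\tilde Hz_i-\operatorname{tr}\tilde H).
$$
The summands have fourth moments at most $C\|\tilde H\|_F^4$. By Lyapunov's theorem, the linear functional $G_n$ converges on $\mathcal V$ to a centred Gaussian functional with covariance $2\langle H,H'\rangle_{L^2}$.

Its restrictions to the orthogonal spaces $\mathcal T_0$ and $\mathcal A_K$ are independent, and $F$ is independent of $U'$. Let $\ell_{0,n}$ and $\ell_{1,n}$ be the densities of the finite mixtures $EP_F$ and $EP_{F+U'}$ with respect to $P_0$. It follows that
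$$
(\ell_{0,n},\ell_{1,n})\to(\ell_F,\ \ell_F\ell_{U'})
$$
in distribution under $P_0$. Here $\ell_F$ and $\ell_{U'}$ are independent with mean one, and $\ell_{U'}$ is the likelihood ratio of $U'+2^{1/2}N$ against $2^{1/2}N$.

For any test $\varphi_n$ and any $k\ge0$, with expectations under $P_0$,
$$
E(\varphi_n\ell_{1,n})\le kE(\varphi_n\ell_{0,n})+1-E\min(\ell_{1,n},k\ell_{0,n}).
$$
By (c) and Fatou's lemma, the upper limit of the left side is at most $k\phi+E(\ell_{U'}-k)_+$. The minimum over $k$ is the Neyman–Pearson power for (3) with $U'$ in place of $\Theta_K$.

Since $E\|U'-\Theta_K\|_F\le\eta$, the laws of $U'+2^{1/2}N$ and $\Theta_K+2^{1/2}N$ differ by at most $\eta$ in total variation. That power is therefore at most $\beta_K(c)+\eta$. By (10), the average power under the alternative prior is at most $\beta(c)+4\eta+o(1)$. Apply (c). ∎

*Proof of Corollary 1.* Sufficiency follows from Theorem 2(i), because $D_0\ge n^2p^{-1/2}$ when $\|\Omega\|\ge1$. Conversely, suppose $n^2\le Cp^{1/2}$ along a subsequence. Apply Theorem 3(ii) with $c_1=2C$, all other $c_j$ zero, and $\eta<1-\beta(c)$. Along the subsequence, the resulting alternatives eventually have $\|\Omega\|\ge1$, and the power stays bounded away from one. ∎

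## References

Bai, J. (2004). Estimating cross-section common stochastic trends in nonstationary panel data. *Journal of Econometrics*, **122**, 137–183.

Bai, Z. & Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, **6**, 311–329.

Barigozzi, M. & Trapani, L. (2018). Determining the dimension of factor structures in non-stationary large datasets. arXiv:1806.03647.

Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *The Annals of Statistics*, **14**, 1171–1179.

Chang, J., Cheng, G. & Yao, Q. (2022). Testing for unit roots based on sample autocovariances. *Biometrika*, **109**, 543–550.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366. North-Holland.

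Elliott, G., Rothenberg, T. J. & Stock, J. H. (1996). Efficient tests for an autoregressive unit root. *Econometrica*, **64**, 813–836.

Faust, J. (1996). Near observational equivalence and theoretical size problems with unit root tests. *Econometric Theory*, **12**, 724–731.

Gao, Z. & Tsay, R. S. (2021). Modeling high-dimensional unit-root time series. *International Journal of Forecasting*, **37**, 1535–1555.

Hadri, K. (2000). Testing for stationarity in heterogeneous panel data. *The Econometrics Journal*, **3**, 148–161.

Ingster, Y. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kolmogorov, A. N. & Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications*, **5**, 204–208.

Kwiatkowski, D., Phillips, P. C. B., Schmidt, P. & Shin, Y. (1992). Testing the null hypothesis of stationarity against the alternative of a unit root. *Journal of Econometrics*, **54**, 159–178.

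Moon, H. R., Perron, B. & Phillips, P. C. B. (2007). Incidental trends and the power of panel unit root tests. *Journal of Econometrics*, **141**, 416–459.

Müller, U. K. (2008). The impossibility of consistent discrimination between I(0) and I(1) processes. *Econometric Theory*, **24**, 616–630.

Müller, U. K. & Watson, M. W. (2008). Testing models of low-frequency variability. *Econometrica*, **76**, 979–1016.

Nyblom, J. & Harvey, A. (2000). Tests of common stochastic trends. *Econometric Theory*, **16**, 176–199.

Onatski, A., Moreira, M. J. & Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *The Annals of Statistics*, **41**, 1204–1231.

Politis, D. N. & Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics*, **22**, 2031–2050.

Rotar', V. I. (1979). Limit theorems for polylinear forms. *Journal of Multivariate Analysis*, **9**, 511–530.

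Wang, R. & Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *The Annals of Statistics*, **48**, 2728–2758.

Zhang, R., Robinson, P. & Yao, Q. (2019). Identifying cointegration by eigenanalysis. *Journal of the American Statistical Association*, **114**, 916–927.
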